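# Approximate Parent Assignment Beats Exhaustive Search on Large Samples from Positive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parent assignment when the data are independent draws from an unknown distribution on binary attributes $x_1,\dots,x_n$ that is *$\delta$-positive*: given its predecessors, each attribute takes either value with probability at least $\delta$. Suppose that $x_n$ has at most $k$ true parents. We give a randomized algorithm that finds a subset of them, with a conditional probability table of uniform error at most $\epsilon$, in time $n^{0.8k}Q^{O(1)}$ from $Q^{O(1)}$ observations, where $Q=n\delta^{-k}/\epsilon$. It needs no faithfulness assumption and no model of the other attributes. On samples of at least such polynomial size, it approximates the optimal MDL and NML costs to the ratio $1+\epsilon$. If every attribute has at most $k$ parents, the learning problem is equivalent to learning sparse noisy parities on uniform examples: the two problems have the same optimal exponent, and one is solvable in polynomial time if and only if the other is. In contrast, minimizing the MDL cost *exactly* remains LOGSNP-hard, under randomized reductions, on samples from such networks with $k=O(\log n)$. This holds for every fixed $\delta<1/2$ and every sufficiently large polynomial sample size.

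## 1 Introduction

Once the attributes are ordered, learning a Bayesian network amounts to choosing parents for each attribute among its predecessors [1]. Koivisto [2] proved that this parent assignment problem is LOGSNP-hard for the MDL and AIC costs, and that a size-bounded variant is NP-complete for the NML cost. He pointed out that the hard instances need not resemble real data and asked which constraints would make the problem easier. He also called for new super-polynomial-time algorithms.

One known constraint is the composition property, under which greedy search succeeds in the large-sample limit [3]. It excludes parents that matter only jointly. Without an assumption of this kind, the standard way to obtain a guarantee for $k$ parents is to examine all of the roughly $n^k$ candidate sets (see, e.g., [4]).

We consider a constraint that permits arbitrary interactions and excludes only near-determinism. The observations are independent draws from a distribution in which each attribute, given the preceding ones, takes either value with probability at least $\delta$. Such distributions are known as Santha–Vazirani sources [5]. They include Bayesian networks with table entries at least $\delta$ and Markov random fields with bounded local fields. They also include the result of flipping each bit of an arbitrary distribution independently with probability $\delta$. We prove three results.

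First, exhaustive search is unnecessary. If $x_n$ has at most $k$ parents, its table can be learned to uniform error $\epsilon$, using true parents only, in time $n^{0.8k}$ times a polynomial in $n$, $\delta^{-k}$, and $1/\epsilon$ (Theorem 1). The sample size is polynomial in the same quantities. The other attributes may depend on each other, and on hidden variables, in any way consistent with positivity. For fixed $\delta$, inverse polynomial $\epsilon$, and large $k$, this improves the exponent of exhaustive search by a constant factor. It also gives an approximation scheme for the MDL and NML costs on large samples (Corollary 1).

Second, suppose that every attribute has at most $k$ parents, with no bound on the number of children. Then the hardest case is the one in which the predecessors are independent fair coins and the table is a noisy parity. Any algorithm for that case yields one for all positive networks with a given ordering, with an arbitrarily small loss in the exponent (Theorem 2 and Corollary 2).

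Third, positivity does not make exact optimization easy. On samples from positive networks of logarithmic in-degree, it is LOGSNP-hard under randomized reductions to decide whether the empty parent set minimizes the MDL cost (Theorem 3).

The closest earlier results concern uniformly distributed attributes. There, functions of $k$ attributes can be learned in time about $n^{0.704k}$ [6], improved by Valiant [7] to $n^{0.6k}$, and to $n^{0.8k}$ in the presence of noise. Feldman et al. [8] reduced this problem to noisy parity, and Beretta [9] did the same for distributions that are uniform outside $k$ coordinates. We use the techniques of [7] and [8]. The main new ingredients are a search that separates true parents from their proxies without a lower bound on their strength, and a way to remove dependence using a network that is only approximately known. To our knowledge, no exponent $ak$ with a constant $a<1$ was previously known for general positive networks.

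Section 2 defines the problems. Section 3 reduces the search for parents to a testing task, which Sect. 4 solves by fast matrix multiplication and Sect. 5 solves with a parity learner. Section 6 proves the hardness result. Section 7 discusses limitations and further related work.

## 2 Preliminaries

Attributes take values in $\{-1,1\}$. We write $y=x_n$, $x=(x_1,\dots,x_{n-1})$, $x_{<j}=(x_1,\dots,x_{j-1})$, and $\chi_T(x)=\prod_{i\in T}x_i$. Every real function $g$ of $x$ has a unique expansion $g=\sum_T\hat g(T)\chi_T$, and $\sum_T\hat g(T)^2\le\|g\|_\infty^2$. The norm $\|g\|_2=(\mathbb E\,g^2)^{1/2}$ refers to the distribution generating the data. To *clip* a number to an interval is to replace it by the nearest point of the interval. The symbol $\log$ denotes the binary logarithm, and $\omega<2.376$ is the exponent of matrix multiplication [10].

### 2.1 The Costs

Consider a data matrix with $m$ rows. A set $S\subseteq\{1,\dots,n-1\}$ divides the rows into *cells*, one for each value $u$ of $x_S$. Let cell $u$ have $m_u$ rows, of which $m_{uv}$ have $y=v$. As in [2], put

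$$\beta(S)=-\sum_{u,v}m_{uv}\log\frac{m_{uv}}{m_u},\qquad \alpha_{\rm MDL}(S)=2^{|S|-1}\log m,\qquad \alpha_{\rm NML}(S)=\sum_{u:\,m_u>0}\log C_{m_u}.$$

Here $C_t$ is the sum of the maximized Bernoulli likelihoods of all binary strings of length $t$. It satisfies $C_t\le2\sqrt t$ [11]. The costs are $\gamma_{\rm MDL}=\alpha_{\rm MDL}+\beta$ and $\gamma_{\rm NML}=\alpha_{\rm NML}+\beta$. For fixed $S$ and fixed predecessor columns, the values $2^{-\gamma_{\rm NML}(S)}$ sum to 1 over the possible columns of $y$.

### 2.2 Positive Distributions and Two Learning Problems

Let $0<\delta\le1/2$ and $1\le k<n$. A distribution $P$ is *$\delta$-positive* if $P(x_i=v\mid x_{<i})\ge\delta$ for all $i\le n$, both values $v$, and all values of $x_{<i}$. Conditioning on one attribute at a time gives the following fact.

**Lemma 1.** *Let $P$ be $\delta$-positive and $R\subseteq\{j,\dots,n\}$. Given any value of $x_{<j}$, every value of $x_R$ has probability at least $\delta^{|R|}$.*

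The *true parents* of $x_i$ are the attributes on which $f_i=\mathbb E[x_i\mid x_{<i}]$ depends. We write $f=f_n$ and let $S^*$ be the set of true parents of $y$. A $\delta$-positive distribution is a *$(k,\delta)$-source* if $|S^*|\le k$. It is a *$(k,\delta)$-network* if every attribute has at most $k$ true parents.

The *influence* of attribute $i$ on a function is half of the largest change that flipping $x_i$ can cause. Let $\lambda_i$ be the influence of $i$ on $f$. An *$\epsilon$-table* consists of a set $A\subseteq S^*$ and a function $g$ of $x_A$, with values in $[-1,1]$, such that $\|f-g\|_\infty\le\epsilon$. The set $A$ must then contain every $i$ with $\lambda_i>\epsilon$. In particular, $A=S^*$ if all true parents have influence above $\epsilon$.

> **Learn Parents**
> *Input:* Numbers $n,k,\delta$ and $\epsilon\in(0,1]$, and independent observations from an unknown $(k,\delta)$-source.
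> *Output:* An $\epsilon$-table.

> **Noisy Parity**
> *Input:* Numbers $n,k$ and $\rho\in(0,1]$, and independent examples $(z,w)$ with $z$ uniform on $\{-1,1\}^{n-1}$, $w\in\{-1,1\}$, and $\mathbb E[w\mid z]=\rho'\chi_T(z)$. The number $\rho'\ge\rho$ and the set $T$, of size at most $k$, are unknown.
> *Output:* The set $T$, with probability at least $2/3$.

For Learn Parents, *polynomial* means polynomial in $Q=n\delta^{-k}/\epsilon$. Note that $2^k\le\delta^{-k}$. For Noisy Parity, it means polynomial in $n2^k/\rho$.

We estimate expectations of bounded variables from fresh observations, using Hoeffding's inequality. The failure probability of an estimate, or of a step said to succeed with high probability, can be reduced to any $p$ at the cost of a factor $O(\log(1/p))$. We take these probabilities small enough that the whole algorithm succeeds with probability at least $0.99$, and we argue on the event that no step fails.

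## 3 Testing Tails Is Enough for Finding Parents

The last attribute on which $f$ depends is a true parent. One would like to locate it, set it aside, and continue backwards. The difficulty is that a parent may be too weak to be detected. Once it has been missed, earlier attributes correlated with it appear relevant. We handle this by tripling the detection threshold at each step and branching on whether the next parent was missed.

A *tail test* receives a set $A$ of at most $k$ predecessors, a predecessor $j\notin A$, and a threshold $\theta>0$. It must

- accept if $\sum_{i\ge j,\ i\notin A}\lambda_i\le\theta$, and
- reject if $\lambda_j\ge2\theta$.

In other cases it may answer arbitrarily.

**Lemma 2.** *For a $(k,\delta)$-source, an $\epsilon$-table can be found in polynomial time from polynomially many observations and polynomially many tail tests, all with thresholds in $[\epsilon\delta^{7k},1]$.*

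*Proof.* Put $\theta=\epsilon\delta^k/(12k)$ and $\theta_t=3^{t-k}\theta$. Then $\theta_0\ge\epsilon\delta^{7k}$, since $3^{-k}\ge\delta^{2k}$ and $1/(12k)\ge\delta^{4k}$.

Start with $\mathcal A_0=\{\emptyset\}$. For $t=0,\dots,k-1$, form $\mathcal A_{t+1}$ as follows. Keep every $A\in\mathcal A_t$. In addition, include $A\cup\{j\}$ for the largest $j\notin A$ such that the test rejects $(A,j,\theta_t)$, if there is one. The family $\mathcal A_k$ has at most $2^k$ members, each of size at most $k$.

Let $s_1>s_2>\cdots$ be the true parents. We claim that for each $t\le|S^*|$ some $A\in\mathcal A_t$ satisfies

$$A\subseteq\{s_1,\dots,s_t\}\qquad\text{and}\qquad\sum_{i\in\{s_1,\dots,s_t\}\setminus A}\lambda_i\le\theta_t .$$

This is trivial for $t=0$. Suppose that $A$ works for $t<|S^*|$. Every $j>s_{t+1}$ outside $A$ is accepted, because non-parents have influence zero. If $s_{t+1}$ is rejected, then $A\cup\{s_{t+1}\}$ enters the family and works for $t+1$. Otherwise $\lambda_{s_{t+1}}<2\theta_t$, and $A$ itself works for $t+1$. Thus $\mathcal A_k$ contains a set $A^*$ with $\sum_{i\notin A^*}\lambda_i\le\theta$.

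For each $A\in\mathcal A_k$, compute a function $g_A$ of $x_A$, with values in $[-1,1]$, that is everywhere within $\theta$ of $\mathbb E[y\mid x_A]$. By Lemma 1, polynomially many observations suffice. Since $f$ varies by at most $2\theta$ when $x_{A^*}$ is fixed, $\|f-g_{A^*}\|_\infty\le3\theta$.

Now estimate each value $\mathbb E(y-g_A)^2=\mathbb E(y-f)^2+\|f-g_A\|_2^2$ to within $\theta^2$, and let $g$ have the smallest estimate. Then $\|f-g\|_2^2\le11\theta^2$. The function $f-g$ depends on at most $2k$ attributes, so Lemma 1 gives $\|f-g\|_\infty\le e$, where $e=4\delta^{-k}\theta$.

It follows that every non-parent has influence at most $e$ on $g$. Fix to 1 all attributes whose influence on $g$ is at most $e$. The resulting function depends on true parents only, and its error is at most $(2k+1)e\le\epsilon$. □

## 4 Exhaustive Search Is Not Needed for Positive Distributions

Fix $\xi>0$. In this section the degrees of polynomials may depend on $\xi$. We first build a regression procedure that works under every distribution, and then use positivity to turn it into a tail test.

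### 4.1 Regression Under an Arbitrary Distribution

The next lemma is a version of Valiant's method of amplifying and aggregating correlations [7]. Related versions appear in Karppa et al. [12] and, for arbitrary distributions, in Gopalan et al. [13]. We need only one correlated set, which allows a short proof with no bound on the number of such sets.

**Lemma 3.** *There is a constant $c$ with the following property. Let $(x,r)$ have any joint distribution with $r\in[-1,1]$, and suppose that $|\mathbb E[r\chi_T]|\ge\rho$ for some $T$ with $|T|\le k$. From $(n/\rho)^{O(1)}$ observations one can find, with high probability, a set $T'$ with $|\mathbb E[r\chi_{T'}]|\ge(\rho/2)^{c+1}$ in time $n^{(\omega/3+\xi)k}(n/\rho)^{O(1)}$.*

*Proof.* Choose an integer $c\ge1+1/\xi$ and put $\rho_0=\rho/2$. By randomized rounding we may assume $r\in\{-1,1\}$. Draw a sample whose empirical correlations $C(T')$ are within $\rho_0^c/2$ of $\mathbb E[r\chi_{T'}]$ for all sets $T'$. Then $|C(T)|\ge\rho_0$, and it suffices to find $T'$ with $|C(T')|\ge\rho_0^c$.

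Let $\mathcal W$ consist of the sets of at most $\lceil k/3\rceil$ attributes, so that $|\mathcal W|\le L:=n^{\lceil k/3\rceil}$. Write $T=U^*\triangle V^*\triangle W^*$ with all three parts in $\mathcal W$. Let $t$ be the least positive integer with $\rho_0^{2t(c-1)}\le1/(64L)$, and let $d=\lceil64L\rho_0^{-2t}\rceil$.

A *product example* $(\bar x,\bar r)$ is the coordinatewise product of $t$ rows drawn from the sample with replacement. It satisfies $\mathbb E[\bar r\chi_{T'}(\bar x)]=C(T')^t$. Draw independent random signs $\sigma_W$ and put $\varphi=\sum_{W\in\mathcal W}\sigma_W\chi_W$. For $U,V\in\mathcal W$, let $\tilde Z(U,V)$ be the average of

$$\bar r\,\varphi(\bar x)\,\chi_U(\bar x)\,\chi_V(\bar x)$$

over $d$ product examples, the same ones for all pairs. Given the signs, its expectation is

$$Z(U,V)=\sum_{W\in\mathcal W}\sigma_W\,C(U\triangle V\triangle W)^t .$$

For each fixed $\bar x$, the mean of $\varphi(\bar x)^2$ over the signs is at most $L$. Hence $\mathbb E(\tilde Z-Z)^2\le L/d\le\rho_0^{2t}/64$.

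Say that a pair *fires* if $|\tilde Z|\ge\rho_0^t/2$. Whatever the other signs are, one of the two values of $\sigma_{W^*}$ gives $|Z(U^*,V^*)|\ge\rho_0^t$. By Chebyshev's inequality, $(U^*,V^*)$ fires with probability at least $1/2-1/16$. If instead $|C(U\triangle V\triangle W)|<\rho_0^c$ for all $W$, then

$$\mathbb E\,\tilde Z(U,V)^2\le L\rho_0^{2ct}+L/d\le\rho_0^{2t}/32,$$

and $(U,V)$ fires with probability at most $1/8$.

Repeat the experiment $O(\log L)$ times, and mark the pairs that fire in at least a quarter of the repetitions. With high probability $(U^*,V^*)$ is marked, and every marked pair has some $W$ with $|C(U\triangle V\triangle W)|\ge\rho_0^c$. Take one marked pair and try all $W$.

All values $\tilde Z(U,V)$ are obtained by multiplying an $L\times d$ matrix by a $d\times L$ matrix. The entries are integers of $O(\log L)$ bits, and both matrices can be built in time $Ld\,(n/\rho)^{O(1)}$. Minimality of $t$ gives $\rho_0^{-2t}\le\rho_0^{-2}(64L)^{\xi}$. Splitting the product into $\lceil d/L\rceil$ square products therefore takes time $L^{\omega+2\xi}(n/\rho)^{O(1)}$, which is within the claimed bound. □

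We combine this with boosting. Using parities as weak hypotheses goes back to Jackson [14] (see also [15]), and the clipped updates follow [16]. The loss is the squared form of Vapnik's insensitive loss [17]:

$$\ell_\theta(a)=(|a|-\theta)_+^2,\qquad\text{where } b_+=\max\{b,0\}.$$

For $|A|\le k$, let $\mathcal F(A,j)$ consist of the functions with values in $[-1,1]$ that depend only on $x_A$ and on at most $k$ further attributes among $x_{<j}$.

**Lemma 4.** *Let $(x,z)$ have any joint distribution with $z\in[-1,1]$. Let $\theta\ge0$ and $\nu\in(0,1]$, and put $\Lambda(g)=\mathbb E\,\ell_\theta(z-g(x))$. With high probability one can find a function $g$ of $(x_A,x_{<j})$, with values in $[-1,1]$, such that*

$$\Lambda(g)\le\Lambda(f')+\nu\qquad\text{for all }f'\in\mathcal F(A,j).$$

*The number of observations and the time to evaluate $g$ are polynomial in $n2^k/\nu$. The running time is $n^{(\omega/3+\xi)k}$ times such a polynomial.*

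*Proof.* Put $\rho=\nu2^{-k-3}$ and $a=(\rho/2)^{c+1}$, and start with $g=0$. In each round let $r=\ell_\theta'(z-g)$, so that $|r|\le4$. For every $A'\subseteq A$, run the algorithm of Lemma 3 on the attributes $x_{<j}$ with the label $r\chi_{A'}/4$. If it returns a set $T'$, take $\pm\chi_{A'}\chi_{T'}$ as candidate directions. Take $-g$ as one more candidate.

Estimate $\mathbb E[r\phi]$ to within $a$ for every candidate $\phi$. If some estimate is at least $3a$, replace $g$ by $g+a\phi$, clipped to $[-1,1]$. Otherwise stop.

The derivative of $\ell_\theta$ is 2-Lipschitz and $|\phi|\le1$, so an update satisfies

$$\Lambda(g+a\phi)\le\Lambda(g)-a\,\mathbb E[r\phi]+a^2\le\Lambda(g)-a^2 .$$

Clipping does not increase the loss. Since $\Lambda(0)\le1$, there are at most $a^{-2}$ updates. We represent $g$ by the list of updates.

Suppose that $\Lambda(g)>\Lambda(f')+\nu$ for some $f'\in\mathcal F(A,j)$. Convexity gives $\mathbb E[r(f'-g)]>\nu$. Thus either $\mathbb E[r\cdot(-g)]\ge\nu/2\ge4a$, or $\mathbb E[rf']\ge\nu/2$. In the latter case we use that $f'$ depends on at most $2k$ attributes, whence $\sum_U|\hat{f'}(U)|\le2^k$. Some $U$ with $\hat{f'}(U)\ne0$ then has $|\mathbb E[r\chi_U]|\ge4\rho$. Lemma 3 applies with $A'=U\cap A$ and $T=U\setminus A$, and produces a candidate with $\mathbb E[r\phi]\ge4a$. In neither case does the algorithm stop. □

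Taking $z=y$, $\theta=0$, $A=\emptyset$, and $j=n$ gives $\|g-f\|_2^2\le\nu$. In particular, Boolean functions of $k$ attributes are PAC learnable under every distribution in time $n^{0.8k}(n2^k/\nu)^{O(1)}$. This predictor may use all the attributes, however, so it does not yet give a parent set.

### 4.2 From Prediction to Parents

**Theorem 1.** *For every fixed $\xi>0$, Learn Parents can be solved on all $(k,\delta)$-sources, with probability at least $0.99$, in time $n^{(\omega/3+\xi)k}Q^{O(1)}$ from $Q^{O(1)}$ observations. In particular, time $n^{0.8k}Q^{O(1)}$ suffices.*

*Proof.* By Lemma 2, it is enough to implement a tail test for thresholds $\theta\ge\epsilon\delta^{7k}$. Put $\sigma=\epsilon\delta^{8k}/4$. First use Lemma 4 to find a function $h$, with values in $[-1,1]$, such that $\|h-f\|_2\le\sigma$.

Given $(A,j,\theta)$, apply Lemma 4 with $z=h(x)$ and $\nu=\sigma^2$, obtaining $g$. Estimate $\Lambda(g)$ to within $\sigma^2$, and accept if and only if the estimate is at most $3\sigma^2$.

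Suppose first that $\sum_{i\ge j,\,i\notin A}\lambda_i\le\theta$. Let $f'$ be the uniform average of $f$ over the attributes in this sum. Averaging over attribute $i$ changes the function by at most $\lambda_i$ and increases no influence. Hence $f'\in\mathcal F(A,j)$ and $\|f-f'\|_\infty\le\theta$. It follows that $\Lambda(f')\le\|h-f\|_2^2\le\sigma^2$. Thus $\Lambda(g)\le2\sigma^2$, and the test accepts.

Suppose next that $\lambda_j\ge2\theta$. Choose a value $u$ of the attributes in $(S^*\cup A)\setminus\{j\}$ at which flipping $x_j$ changes $f$ by at least $4\theta$. Fix any prefix $x_{<j}$ consistent with $u$. The function $g$ is constant on the extensions of this prefix that agree with $u$, regardless of $x_j$. For one of the two values of $x_j$, all these extensions therefore have $|f-g|\ge2\theta$. Applying Lemma 1 to the prefix and then to the extension gives

$$P(|f-g|\ge2\theta)\ge\delta^{|S^*\cup A|}\ge\delta^{2k}.$$

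Consequently,

$$\sqrt{\Lambda(g)}\ \ge\ \big\|(|f-g|-\theta)_+\big\|_2-\|h-f\|_2\ \ge\ \delta^k\theta-\sigma\ \ge\ 3\sigma,$$

and the test rejects. □

The insensitive loss is what keeps the sample size polynomial. The accepting and rejecting thresholds differ by only a factor of 2, while the factor $\delta^k$ enters just the precision $\sigma$. It is therefore not compounded over the $k$ rounds of Lemma 2.

We now return to the costs. The minimum below is over all parent sets, of any size.

**Corollary 1.** *There is a constant $c$ such that, given $m\ge Q^c$ independent observations from a $(k,\delta)$-source, one can find in time $n^{0.8k}Q^{O(1)}$ a set $A$ that, with probability at least $0.9$, satisfies $\gamma(A)\le(1+\epsilon)\min_S\gamma(S)$ for both $\gamma=\gamma_{\rm MDL}$ and $\gamma=\gamma_{\rm NML}$.*

*Proof.* Use the first rows to find an $\epsilon'$-table $(A,g)$ with $\epsilon'=\epsilon\delta^2/4$. Clip $g$ to $[-1+2\delta,1-2\delta]$, which does not increase its error. Let $H$ be the sum of $-\log P(y\mid x)$ over all $m$ rows. Positivity gives $H\ge\delta m$.

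If $S$ has $b$ nonempty cells, then concavity and $C_t\le2\sqrt t$ give

$$\alpha_{\rm NML}(S)\le b+\tfrac b2\log\tfrac mb\le\alpha_{\rm MDL}(S)+1 .$$

Every row satisfies $(1+yf)/(1+yg)\le1+\epsilon'/(2\delta)$. Hence both costs of $A$ are at most $H+m\epsilon'/\delta+2^k\log m+1$.

For the lower bound we use the no-hypercompression argument [18]. For each $S$, the variable $2^{H-\gamma_{\rm NML}(S)}$ has expectation 1. By Markov's inequality and a union bound, with probability at least $31/32$ all sets have $\gamma_{\rm NML}(S)\ge H-n-4$. Both minima are then at least $H-n-5\ge\delta m/2$. The excess cost of $A$ is at most $\epsilon\delta m/4+2^k\log m+n+6$, which is at most $\epsilon\delta m/2$ for large enough $c$. □

## 5 For Positive Networks, Learning Parents Is Equivalent to Noisy Parity

We now replace matrix multiplication by an arbitrary solver for Noisy Parity. Such a solver need only work on uniform examples. We learn the tables in order and use those already found to make the data nearly uniform. The danger is that errors accumulate from one attribute to the next. We avoid this by working with residuals, so that errors in earlier tables only multiply the current error by a small factor.

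Fix an integer $q\ge1$ and put

$$\kappa=\frac{\epsilon\delta^{12k}}{32},\qquad\eta=\frac{\kappa\delta}{n},\qquad\rho=\frac{\delta^k\kappa\eta}{2}.\tag{1}$$

Assume a solver for Noisy Parity with parameters $(n,k,\rho^{2q})$ that has known bounds $\tau$ on its time and $s\le\tau$ on its number of examples. We stop it if it exceeds them.

The first lemma is the random projection of Feldman et al. [8], followed by a powering step that reduces its overhead.

**Lemma 5.** *Let $(z,w)\in\{-1,1\}^{n-1}\times\{-1,1\}$ be distributed so that each value of $z$ has probability at most $2^{2-n}$. There is a procedure that uses $2qs$ examples and one call to the solver, and that returns each set $T$ with $|T|\le k$ and $|\mathbb E[w\chi_T(z)]|\ge\rho$ with probability at least $(3s)^{-1/q}/64$.*

*Proof.* Write $v=(z,w)$, $C(U)=\mathbb E\chi_U(v)$, and $U^*=T\cup\{n\}$. Parseval's identity gives $\sum_UC(U)^2=2^n\sum_v\Pr(v)^2\le4$.

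Choose $p=2^{-b}$ with $(3s)^{-1/q}/16<p\le(3s)^{-1/q}/8$, and draw $b$ uniform vectors from $\{-1,1\}^n$. Say that $U$ *survives* if $\chi_U$ equals 1 on all of them. For nonempty sets, these events have probability $p$ and are pairwise independent. By Markov's inequality, with probability at least $p/2$ the set $U^*$ survives and the other nonempty survivors satisfy $\sum C(U)^2\le8p$. Assume this event.

To make one example for the solver, multiply $2q$ fresh examples and a fresh uniformly random subset of the $b$ vectors coordinatewise. The mean of $\chi_U$ is now $C(U)^{2q}$ if $U$ survives, and zero otherwise. Apart from $\emptyset$ and $U^*$, the squared means sum to at most $(8p)^{2q}\le(3s)^{-2}$. By the Cauchy–Schwarz inequality, the example is within total variation distance $1/(6s)$ of a Noisy Parity example for $T$ with $\rho'=C(U^*)^{2q}$. On $s$ such examples the solver returns $T$ with probability at least $2/3-1/6$. The overall probability is at least $p/4$. □

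Suppose now that we have $\eta$-tables $g_1,\dots,g_{n-1}$ for the predecessors, clipped to $[-1+2\delta,1-2\delta]$. Put $p_i(x)=(1+x_ig_i(x_{<i}))/2$ and $\tilde P(x)=\prod_{i<n}p_i(x)$. The distribution $\tilde P$ is $\delta$-positive, and we can sample from it. The ratio of corresponding factors of $P$ and $\tilde P$, taken in either order, is within $\eta/(2\delta)=\kappa/(2n)$ of 1. Therefore

$$|P(x)/\tilde P(x)-1|\le\kappa,\qquad P(x)\le2\tilde P(x),\qquad\tilde P(x)\le2P(x).\tag{2}$$

Write $M=s^{1/q}Q$. In the rest of this section, $M^{O(1)}$ has an absolute constant in the exponent.

**Lemma 6.** *Given these tables and an $e$-table $g$ for $y$, where $\eta\le e\le1$, one can find with high probability a function $h$ with values in $[-1,1]$ such that $\mathbb E_{\tilde P}|h-f|\le e\delta^{11k}/8$. This takes $M^{O(1)}$ runs of the procedure of Lemma 5 and $M^{O(1)}$ further steps, and $h$ can be evaluated in time $M^{O(1)}$.*

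*Proof.* Write $S=S^*$. The residual $r=f-g$ depends only on $x_S$, and $\|r\|_\infty\le e$. We first list its large coefficients by inverse probability weighting [19]. Define

$$a_i(x)=\frac{\delta x_i}{p_i(x)},\qquad b_i(x)=\frac{\delta}{p_i(x)}-2\delta .$$

Both take values in $[-1,1]$, and under $\tilde P$ both have mean zero given $x_{<i}$.

In one *trial*, assign each $i$ the type $a$ or $b$ at random. Convert each observation $(x,y)$ into conditionally independent signs $z_1,\dots,z_{n-1},w$. The mean of $z_i$ is $a_i(x)$ or $b_i(x)$, according to its type, and the mean of $w$ is $(y-g(x))/2$. Under $\tilde P$, the sign $z_i$ would be fair given $(x_{<i},z_{<i})$, so $z$ would be uniform. By (2), the hypothesis of Lemma 5 holds under $P$. Run its procedure once.

Let $W=\prod_{i\in S}\delta/p_i$. The measure $(2\delta)^{-|S|}W\tilde P$ is the network $\tilde P$ with the tables of $S$ replaced by fair coins, and under it $x_S$ is uniform. Hence, for $U\subseteq S$,

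$$\mathbb E_{\tilde P}[r\chi_UW]=(2\delta)^{|S|}\,\hat r(U),\qquad\mathbb E_{\tilde P}W=(2\delta)^{|S|}.$$

Suppose that $|\hat r(U)|\ge2\kappa e$. Then (2) gives $|\mathbb E_P[r\chi_UW]|\ge(2\delta)^{|S|}\kappa e$. The product

$$\chi_UW=\prod_{i\in U}a_i\prod_{i\in S\setminus U}(b_i+2\delta)$$

expands into at most $2^{|S|}$ terms with coefficients in $[0,1]$. Thus some $V\subseteq S\setminus U$ satisfies

$$\Big|\mathbb E_P\Big[r\prod_{i\in U}a_i\prod_{i\in V}b_i\Big]\Big|\ge\delta^k\kappa e\ge2\rho .$$

With probability at least $2^{-k}$, the trial gives type $a$ to all of $U$ and type $b$ to all of $V$. In that case $|\mathbb E[w\chi_{U\cup V}(z)]|\ge\rho$.

Run $M^{O(1)}$ trials, and let $\mathcal L$ consist of all subsets of the returned sets of size at most $k$. By Lemma 5, with high probability $\mathcal L$ contains every $U$ with $|\hat r(U)|\ge2\kappa e$. Then $\sum_{U\in\mathcal L}\hat r(U)\chi_U$ is everywhere within $2^{k+1}\kappa e$ of $r$, and its coefficient vector has Euclidean norm at most 1.

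Minimize $\mathbb E_P\big(y-g-\sum_{U\in\mathcal L}c_U\chi_U\big)^2$ over the unit ball, to within $(\kappa e)^2$. This is a convex quadratic problem whose coefficients can be estimated from one sample, so time $M^{O(1)}$ suffices. Let $h$ be $g+\sum c_U\chi_U$, clipped to $[-1,1]$. Then $\|h-f\|_2\le(2^{k+1}+1)\kappa e$, and (2) gives

$$\mathbb E_{\tilde P}|h-f|\le\sqrt2\,\|h-f\|_2\le2^{k+2}\kappa e\le e\delta^{11k}/8 .\qquad\square$$

**Lemma 7.** *From the function $h$ of Lemma 6 one can find an $(e/2)$-table for $y$, with high probability, in time $M^{O(1)}$.*

*Proof.* By Lemma 2, we need a tail test for $\theta\ge e\delta^{7k}/2$. Put $\sigma=e\delta^{11k}/8$. Draw $x$ from $\tilde P$. Obtain $x'$ by keeping $x_{<j}$ and drawing the remaining attributes afresh from $\tilde P$ given this prefix. Define

$$\Psi(h)=\mathbb E\Big[\mathbf 1\{x_A=x'_A\}\,\big(|h(x)-h(x')|-2\theta\big)_+\Big].$$

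Both points have distribution $\tilde P$, so $|\Psi(h)-\Psi(f)|\le2\sigma$.

If $\sum_{i\ge j,\,i\notin A}\lambda_i\le\theta$, then $\Psi(f)=0$. If $\lambda_j\ge2\theta$, choose $u$ as in the proof of Theorem 1. By Lemma 1, with probability at least $\delta^{4k}$ both points agree with $u$ and differ at $j$. Then $\Psi(f)\ge2\theta\delta^{4k}\ge8\sigma$. Estimating $\Psi(h)$ to within $\sigma$ and comparing with $4\sigma$ separates the two cases. □

**Theorem 2.** *Fix an integer $q\ge1$, and let $\rho=Q^{-O(1)}$ be as in (1). Suppose that Noisy Parity with parameters $(n,k,\rho^{2q})$ is solvable within known bounds of $\tau$ steps and $s$ examples. Then, on every $(k,\delta)$-network, $\epsilon$-tables for all $n$ attributes can be found with probability at least $0.99$ in time $O\big(\tau\,(s^{1/q}Q)^c\big)$ from $O\big(s\,(s^{1/q}Q)^c\big)$ observations, where $c$ is an absolute constant.*

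*Proof.* We compute $\eta$-tables for $x_1,\dots,x_n$ in turn. When $x_i$ is the child, pad its predecessors to $n-1$ attributes with independent fair coins. The zero function is a 1-table. Each application of Lemmas 6 and 7 halves the error bound, so $\lceil\log(1/\eta)\rceil$ applications give an $\eta$-table. Clip it and move to the next attribute. Every attribute is learned to the same accuracy $\eta\le\epsilon$, and the resource bounds follow from the lemmas. □

Define the *exponent* of either learning problem as the infimum of the numbers $a\ge0$ for which it is solvable in time $n^{ak}$ times a polynomial.

**Corollary 2.** *Noisy Parity and Learn Parents restricted to $(k,\delta)$-networks have the same exponent. One is solvable in polynomial time if and only if the other is.*

*Proof.* A solver with running time $n^{ak}$ times a polynomial gives, by Theorem 2, time $n^{a(1+c/q)k}Q^{O(q)}$ for Learn Parents. Here $q$ is an arbitrarily large constant, and the time is polynomial if $a=0$.

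Conversely, multiply the label of each Noisy Parity example by an independent sign with mean $1/2$. The result comes from a $(k,1/4)$-network with $f=\rho'\chi_T/2$. The set of any $(\rho/4)$-table is exactly $T$. □

## 6 Exact MDL Parent Assignment Remains Hard

Like Koivisto [2], we reduce from Log Dominating Set, which is LOGSNP-complete [20]. In the form used in [2], it asks whether a directed graph with node set $V$ has a dominating set of size at most $b=\lceil\log(|V|+1)\rceil$. A node $a$ *dominates* $v$ if $a=v$ or $(v,a)$ is an arc.

The reduction in [2] distinguishes a perfect fit from an imperfect one, which is not possible under noise. We instead scale the dependence so that a dominating set gains slightly more likelihood per cell than the MDL penalty charges. If there is no dominating set, every nonempty parent set gains less than it is charged.

Fix $\delta<1/2$ and a rational $\nu$ with $0<\nu\le\min\{1/2,1-2\delta\}$. Constants below may depend on $\nu$. Put

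$$N=2^b,\qquad\ell=4b,\qquad p=\frac1{2N},\qquad w=\frac{p\,\nu^\ell}{2}.$$

Let $D$ be the least integer with $2^D\ge64\cdot2^\ell/w^2$. Then $\ell\le D=O(b)$.

The construction uses $O(b)$ independent fair signs, called *latent signs*. Of these, $b$ select a node $v$ through a fixed surjection onto $V$. Another $b+1$ determine an indicator $F$ that equals 1 with probability $p$. The remaining ones are $s,e_1,\dots,e_\ell$. The attributes, in order, are as follows.

1. There are $k=O(b)$ *seeds*, which are independent fair signs. Each latent sign is a product of seeds, chosen so that every nonempty product of latent signs involves more than $D$ seeds. This amounts to a binary linear code of distance greater than $D$, which the greedy Gilbert–Varshamov construction finds in time $2^{O(k)}$. The latent signs together with any $D$ seeds are then independent and fair.
2. For $1\le i\le\ell$ and $a\in V$ there is a *candidate* $x_{i,a}$, belonging to *group* $i$. Its mean given the seeds is 0 if $i\le b$, $s=-1$, and $a$ dominates $v$. Otherwise its mean is $\nu Fe_i$.
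3. The child $y$ has mean $\zeta Fs\prod_ie_i$ given the seeds, where $\zeta>0$ is chosen below.

Given the seeds, all other attributes are independent. If $\zeta\le1-2\delta$, this is a $(k,\delta)$-network. We have $\log n=\Theta(b)$, so $k=O(\log n)$ and the tables have polynomial size.

Let $I(S)=\mathbb E\big[\mathbb E[y\mid x_S]^2\big]$.

**Lemma 8.** *Let $|S|\le D$. Every value of $x_S$ has probability at least $(1-p)2^{-|S|}$, and $I(S)\le2\zeta^2w^22^{|S|-\ell}$. Moreover:*

*(a) If $|S|<\ell$, then $I(S)=0$.*

*(b) If the graph has no dominating set of size at most $b$, then $I(S)\le(1-p)\zeta^2w^22^{|S|-\ell}$.*

*(c) If it has one, then some set $T$ of size $\ell$ has $I(T)\ge\zeta^2w^2$.*

*Proof.* The seeds in $S$ are independent of the candidates and the child jointly, so it suffices to treat sets of candidates. The candidates are uniform when $F=0$, which gives the probability bound. That bound and Parseval's identity yield

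$$I(S)=\sum_u\frac{\mathbb E[y\,\mathbf 1\{x_S=u\}]^2}{P(x_S=u)}\le\frac1{1-p}\sum_{T\subseteq S}\mathbb E[y\chi_T]^2 .$$

Averaging over the signs $e_i$ shows that $\mathbb E[y\chi_T]=0$ unless $T$ has an odd number of members in every group. At most $2^{|S|-\ell}$ subsets of $S$ have this property, and none does if $|S|<\ell$. For such a set $T$, averaging over $s$ gives

$$\mathbb E[y\chi_T]=\zeta\,\frac p2\,\nu^{|T|}\,{\rm dom}(T),$$

where ${\rm dom}(T)$ is the probability that $v$ is dominated by a node occurring in $T$ within the first $b$ groups. The square of this quantity is at most $\zeta^2w^2$, which proves the general bound and (a).

In case (b), either $|T|=\ell$ and ${\rm dom}(T)\le1-1/N$, or $|T|>\ell$ and there is an extra factor $\nu\le1/2$. Either way the square is at most $(1-2p)\zeta^2w^2\le(1-p)^2\zeta^2w^2$.

In case (c), choose one candidate from each group so that ${\rm dom}(T)=1$. The Cauchy–Schwarz inequality gives $I(T)\ge\mathbb E[y\chi_T]^2=\zeta^2w^2$. □

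Let $m\ge n^c$ be a power of two, where $c$ is a sufficiently large constant. Put $J=\ln m-1$, and choose a rational $\zeta$ with

$$(1+p/2)\,J\ \le\ m\zeta^2w^22^{-\ell}\ \le\ (1+3p/4)\,J.\tag{3}$$

The choice of $D$ gives $m\zeta^2\le2^D(\ln m)/32$. Since $2^D=n^{O(1)}$, we have $\zeta\le1-2\delta$ for large $c$.

Define $\Gamma(S)=2\ln2\cdot(m-\beta(S))$, which is nonnegative. Then

$$2\ln2\cdot\big(\gamma_{\rm MDL}(\emptyset)-\gamma_{\rm MDL}(S)\big)=\Gamma(S)-\Gamma(\emptyset)-(2^{|S|}-1)\ln m.\tag{4}$$

**Lemma 9.** *For $m$ independent observations, the following hold for all $S$ simultaneously, with probability tending to 1 as $b\to\infty$.*

*(a) If $|S|<\ell$ or $|S|>D$, then $\Gamma(S)<2^{|S|-1}\ln m$.*

*(b) If $\ell\le|S|\le D$, then $\big|\Gamma(S)-mI(S)-2^{|S|}\big|=O\big(b^3\,2^{|S|/2}\sqrt{\ln m}\big)$.*

*Proof.* (a) Suppose first that the column of $y$ consists of fair coins, independent of the columns in $S$. Given those columns, the cells make independent contributions $\Gamma_u$ to $\Gamma(S)$. The Chernoff bound gives $\Pr(\Gamma_u\ge a)\le2e^{-a/2}$, whence $\mathbb E\,e^{\Gamma_u/4}\le3$. The inequality in (a) therefore fails with probability at most $(3m^{-1/8})^{2^{|S|}}$. By Lemma 8(a), this covers $|S|<\ell$.

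For $|S|>D$, condition on all predecessor columns. The likelihood ratio of the true law of the $y$ column to the fair-coin law has second moment at most $(1+\zeta^2)^m$ under the latter. By the Cauchy–Schwarz inequality, the failure probability is at most

$$e^{m\zeta^2/2}\,(3m^{-1/8})^{2^{|S|}/2}\le(2m^{-3/64})^{2^{|S|}}.$$

For large $m$, both bounds are at most $m^{-2^{|S|}/32}$. Their sum over all $S$ is at most $\sum_{j\ge0}n^jm^{-2^j/32}$, which tends to zero if $c\ge64$.

(b) There are $e^{O(b^2)}$ pairs $(S,u)$ in this range, so failure probabilities $e^{-\Omega(b^3)}$ suffice. Let $\mu_u=\mathbb E[y\mid x_S=u]$, so that $|\mu_u|\le\zeta$. Let $\bar y_u$ be the sample mean in cell $u$, and put $E_u=m_u(\bar y_u-\mu_u)$.

By Lemma 8 and the Chernoff and Hoeffding bounds, we may assume that all cells have $m_u\ge m2^{-D-2}$ and $\bar y_u^2=O(2^Db^3(\ln m)/m)$. The Taylor series of the binary entropy gives $m_u\bar y_u^2\le\Gamma_u\le m_u(\bar y_u^2+\bar y_u^4)$. For large $c$ the quartic terms sum to at most 1. It remains to estimate

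$$\sum_um_u\bar y_u^2=\sum_um_u\mu_u^2+2\sum_u\mu_uE_u+\sum_uE_u^2/m_u .$$

The first term is a sum of $m$ independent variables in $[0,\zeta^2]$ with total mean $mI(S)$. By Hoeffding's inequality, it deviates by at most $\zeta^2\sqrt{mb^3}\le1$.

Now condition on the columns in $S$. The labels are then independent, with mean $\mu_u$ in cell $u$. Hoeffding's inequality bounds the second term by $O\big(\sqrt{b^3(mI(S)+1)}\big)$ in absolute value. Lemma 8 and (3) give $mI(S)=O(2^{|S|}\ln m)$.

The variables $E_u^2/m_u$ are independent, have means $1-\mu_u^2$, and exceed $a$ with probability at most $2e^{-a/2}$. Also $\sum_u\mu_u^2\le2^D\zeta^2\le1$. By Bernstein's inequality for subexponential variables, the third term is within $O(b^32^{|S|/2})$ of $2^{|S|}$. □

**Theorem 3.** *For every fixed $\delta\in(0,1/2)$ there is a constant $c$ with the following property. Every sufficiently large instance of Log Dominating Set determines a polynomially bounded $n$ and a number $k=O(\log n)$. For every power of two $m\ge n^c$, one can construct in time polynomial in $m$ a $(k,\delta)$-network on $n$ attributes such that, with probability at least $0.9$ over $m$ independent observations:*

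- *if the instance is negative, the empty set is the unique minimizer of $\gamma_{\rm MDL}$;*
- *if the instance is positive, the empty set is not a minimizer.*

*Thus exact MDL parent assignment on such samples is LOGSNP-hard under randomized polynomial-time reductions, at every sufficiently large polynomial sample size.*

*Proof.* Assume the events of Lemma 9. For $|S|\ge\ell$ we have $2^{|S|/2}\ge N^2$, and so $2^{|S|}pJ\ge2^{|S|/2}NJ/2$. Hence both $\ln m$ and the error term of Lemma 9(b) are $o(2^{|S|}pJ)$.

Suppose that the instance is negative, and let $S$ be nonempty. If $|S|<\ell$ or $|S|>D$, then (4) is negative by Lemma 9(a). Otherwise, Lemma 8(b) and (3) give $mI(S)\le(1-p/4)\,2^{|S|}J$. By Lemma 9(b), the value of (4) is at most $-(1/4-o(1))\,2^{|S|}pJ$, which is negative.

Suppose that the instance is positive, and take $T$ from Lemma 8(c). By (3), $mI(T)\ge(1+p/2)\,2^\ell J$. Lemma 9(a) gives $\Gamma(\emptyset)<\ln m$. The value of (4) at $T$ is therefore at least $(1/2-o(1))\,2^\ell pJ$, which is positive. □

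The same reduction shows that the saving $\gamma_{\rm MDL}(\emptyset)-\gamma_{\rm MDL}(S)$ is hard to approximate to any ratio on these samples. This is consistent with Corollary 1, because the saving is a vanishing fraction of the total cost.

## 7 Concluding Remarks

On positive networks, parent assignment has two distinct sources of difficulty. Learning the parents and their table is exactly as hard as noisy parity. Minimizing the MDL cost exactly still encodes a worst-case covering problem, even when every table entry is close to $1/2$. Our results rest on three restrictions, each of which leaves a question open.

First, Corollary 1 needs $m\ge Q^c$, so the number of true parents must be at most a small constant times $\log m$. The constant $c$ is large, and we make no claim of practical speed. We do not know whether a similar speedup is possible when the child has no small set of true parents, and we have not treated the AIC cost.

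Second, Theorem 2 requires every attribute to have few parents, whereas Theorem 1 requires this only of the child. The reduction needs a model of the predecessors that it can learn and simulate. It is open whether arbitrary unknown positive sources are harder than noisy parity.

Third, the attributes are binary, and their ordering is given. The ordering is used both in the tail tests and in the induction of Sect. 5.

Several other lines of work address dependent attributes. Klivans and Meka [21] learn Markov random fields of order $k$ and bounded width in time $n^{O(k)}$, and noisy parity serves there as evidence that this form of the bound is optimal. Theorem 2 gives a reduction in the opposite direction for ordered Bayesian networks. Chandrasekaran and Klivans [22] learn functions of $O(\log n)$ attributes in polynomial time under Markov random fields with randomly perturbed external fields, whereas our parameters are worst-case. Heidari and Khardon [23] use a Fourier basis adapted to a Bayesian network for learning with membership queries. The functions $a_i$ of Sect. 5 are related to that basis, but our algorithms use random observations only.
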